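# Horizon-Free Imitation Learning in Polynomial Time without Querying the Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that imitates a stabilizing expert on an unknown, smooth, possibly unstable nonlinear system. It uses only ordinary demonstrations and its own practice episodes. It needs no expert derivatives or corrections, no resets to chosen states, no controllability and no planning oracle. When the expert and the dynamics lie in kernel classes, the imitation gap and the numbers of demonstrations and practice episodes are all independent of the horizon. For general smooth classes, such as neural networks, the same gap is attained with polynomially many calls to an optimization oracle over single transitions. The main idea is that stabilizability has a convex relaxation in terms of a model's squared residual, and that this relaxation suffices to synthesize feedback. The stability requirement is sharp. We cover every expert whose response to state disturbances of size $s$ is $o(\sqrt s)$, and the problem is NP-hard when the response is $\sqrt{2s}$.

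## 1 Introduction

A policy fitted to demonstrations is tested on states that it produces itself. In continuous control this shift can be severe. On smooth unstable systems, every learner that sees only demonstrations can suffer errors exponential in the horizon, even when the expert is exponentially stable [2]. The demonstrations do not show how to recover from a deviation. The standard remedies obtain this information from the expert. DAgger [3] asks for new labels, noise injection [4, 5] perturbs the expert while it demonstrates, and Taylor Series Imitation Learning (TaSIL) [1] asks for its derivatives.

A learner could instead practice on the system, and search for a policy that fits the demonstrations and is stable. There are two obstacles. The first is computational. Stabilization with constrained gains is NP-hard even for known linear systems [6], and the difficulty of enforcing stability constraints [7] was one motivation for TaSIL. The second is circularity. The learner needs a stabilizing controller to collect data near the expert's trajectory, and it needs those data to find the controller. This paper overcomes both obstacles.

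**Contributions.** We introduce *stiffness*, a relaxation of stabilizability that is convex in the squared residual of a model and can be checked along demonstrations. A stiff model yields stabilizing feedback as soon as it is correct in the directions that the inputs can reach. If it is wrong in such a direction, one practice episode exposes the error with a probability that does not depend on the horizon $T$.

These facts give an imitation gap of order $\varepsilon$ with probability $1-\delta$, at the following costs. The table omits polynomial factors in the stability and smoothness constants and the input dimension.

| Classes | Demonstrations | Practice episodes | Computation |
|---|---|---|---|
| Kernel, state dimension $d$ (Theorem 5) | $d/(\varepsilon^4\delta)$ | $d/(\varepsilon^4\delta)$ | polynomial time |
| General, covering number $N$ (Theorem 6) | $\tilde O(\log N/\delta)$ | $\tilde O(T^2\log N/\delta)$ | polynomially many oracle calls |

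Theorem 7 locates the stability threshold at which efficient horizon-free imitation becomes impossible without further help from the expert.

### 1.1 Related work

**Imitation learning.** The guarantees of [1, 5] require expert information beyond ordinary demonstrations. Block et al. [8] assume an oracle that supplies stabilizing gains. Tu et al. [7] analyze a stability-constrained estimator without an efficient implementation. Simchowitz et al. [2] observe that known dynamics permit procedures that avoid compounding, but that these may be inefficient. Our access model is that of GAIL [9]. Model-based guarantees for unknown nonlinear systems [10, 11] assume a planning oracle and bounded information gain, and we assume neither. Ensemble disagreement [12] and energy functions [13] have been used for imitation before. Refitting a model on its own rollouts follows [14].

**Stability and learning for continuous control.** Tobenkin, Manchester and Megretski [15] give convex inner approximations to the set of stable nonlinear models. We use an outer relaxation, imposed only along the data. Pfrommer et al. [16] learn local linear models and stabilizing gains efficiently, for one fixed initial condition and under controllability. Here every episode brings a new task. Our treatment of the next state as a penalized decision variable resembles the virtual inputs of optimistic control [17].

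## 2 Problem formulation

The plant is
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^m,\quad 0\le t<T,$$
and we write $z=(x,u)$. A *task* $\xi\sim\mathcal D$ is revealed at the start of each episode. It consists of $x_0$ and, optionally, contexts $c_0,\dots,c_{T-1}$, such as goals or time stamps. All maps may depend on the current context. We suppress this dependence, and all bounds are uniform in it.

Let $z_t^\star=(x_t^\star,u_t^\star)$ be the disturbance-free trajectory of the expert $\pi_\star$ on $\xi$. Put $[A_t\ B_t]=\partial f(z_t^\star)$ and $K_t^\star=\partial\pi_\star(x_t^\star)$. As in [1], the *imitation gap* of a trajectory is $\max_t\|x_t-x^\star_t\|$.

Norms are Euclidean or operator norms. The *gain* of matrices $C_0,\dots,C_{h-1}$ is the norm of the inverse of
$$v\mapsto(v_0,\ v_1-C_0v_0,\ \dots,\ v_h-C_{h-1}v_{h-1}).$$
Passing to a prefix does not increase the gain. Fix $G,L,M\ge1$. A map is *regular* if its Jacobian has norm at most $L$ and is $M$-Lipschitz.

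**Assumption 1 (stable expert).** On every task, $(A_t+B_tK_t^\star)_{t<T}$ has gain at most $G$. A known ball $\mathcal Z$, centered at the origin, contains the unit neighborhood of every $z^\star_t$.

Exponential incremental stability with constant $C$ and rate $\lambda<1$, as assumed in [2, 5], gives $G\le C/(1-\lambda)$. Section 5 gives a weaker sufficient condition.

**Assumption 2 (realizability).** The maps $\pi_\star$ and $f$ are regular, and one of the following holds.

- *Kernel classes.* Each of the two maps has the form $F_0+\Theta\phi$ with $\Theta$ unknown and $\|\Theta\|\le1$. The pair $(F_0,\phi)$ is known and regular, $\phi$ takes values in a Hilbert space, and $\|\phi\|\le L$ on $\mathcal Z$.
- *General classes.* Each map lies in a known class of regular maps. Each class contains an $\varepsilon$-net of itself in the supremum norm on the unit neighborhood of $\mathcal Z$. The product of the two net sizes is at most $N\ge2$.

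For general classes we use the following oracle. Its input is a list of transitions $(z_a,z'_a)$ and a list of triples $(\zeta_b,v_b,v'_b)$. Among the members $F$ with $\|F(z_a)-z_a'\|\le\varepsilon$ for all $a$, it returns one that maximizes
$$\sum_b\|v_b'-\partial F(\zeta_b)v_b\|^2 \tag{1}$$
to within a factor of two. Like the first-order TaSIL loss, this problem involves only values and Jacobians at given points. It is a stronger primitive than least squares. The kernel algorithm uses no oracle. Running time counts arithmetic operations, symmetric eigendecompositions, and evaluations of the known maps, the kernels and their derivatives.

**Data.** A *demonstration* is a trajectory on a fresh task with $\|u_t-\pi_\star(x_t)\|\le\varepsilon$ and $\|w_t\|\le\varepsilon$. In a *practice episode* the learner controls the plant on a fresh task, with $\|w_t\|\le\varepsilon$. It sees only the states and may stop early. The errors follow a fixed unknown rule, independently across episodes. They may be zero, in which case $\varepsilon$ is a free accuracy parameter. The learner knows $G,L,M$ and $\varepsilon$.

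**Constants.** The letter $P$ denotes a quantity bounded by a universal polynomial in $G,L,M,m$, and may change between occurrences. It never depends on $T$ or $d$. Throughout, $\varepsilon\le1/P$ for a sufficiently large such polynomial, which is chosen last. We fix
$$\Gamma=2LG,\qquad W=\lceil2\Gamma^3\rceil,\qquad \bar k=mW+1,\qquad \theta_0=\frac1{8L^2G},\qquad\theta=\frac{\theta_0}5 .$$

Section 3 gives conditions under which learned models control the imitation gap on one task. Section 4 learns such models, and Section 5 proves the threshold. Proofs are in the appendices.

## 3 Bounding the imitation gap on a single task

We model two systems. The first is the plant. The second is the *expert chain*, which has state $(x,u)$ and no inputs. It starts at $(x_0,0)$ and alternates the maps
$$(x,u)\mapsto(x,\pi_\star(x)),\qquad (x,u)\mapsto(f(x,u),0)$$
for $2T$ steps. The parity of the step is part of its context. A demonstration is a trajectory of either system with errors at most $\varepsilon$ per step.

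A *residual model* is a Hilbert-space-valued map
$$\rho(z,z')=Jz'-H(z),$$
where $J$ is linear with $\|J\|\le1$, and $\partial H$ has norm at most $2L$ and is $M$-Lipschitz. It measures how implausible the transition $z\to z'$ is. One example is the *exact residual* $z'-F(z)$ of the true map $F$. Another is the residual $q^{-1/2}(z'-F_l(z))_{l\le q}$ of an ensemble.

Fix base points $z_s$ and a window $[t,e]$. For a sequence $y=(x_t,u_t,\dots,u_{e-1},x_e)$ of state and input variations of the system being modeled, put
$$R_sy=Jx_{s+1}-\partial H(z_s)(x_s,u_s),\qquad \mathbf Ry=(R_sy)_{t\le s<e}.$$
Let $\mathcal V_{t,e}$ be the space of these sequences with $x_t=0$.

**Definition (stiffness).** Let $k$ be one plus the number of input coordinates in the window. The *stiffness* of $\rho$ on the window is
$$\min\Big\{\Big(\sum_{i=1}^k\|\mathbf Ry_i\|^2\Big)^{1/2}:\ y_1,\dots,y_k\in\mathcal V_{t,e}\text{ orthonormal}\Big\}. \tag{2}$$
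A plant model is *$a$-stiff* along $(z_s)$ if its stiffness is at least $a$ on every window of length at most $W$. For the expert chain, where $k=1$, we use all windows $[0,e]$ instead.

A stiff model allows no more nearly free motions than there are inputs. For fixed $y_1,\dots,y_k$, the sum in (2) is linear in $\mathbf R^*\mathbf R$. Stiffness is therefore a convex constraint on this form. By Ky Fan's principle, it bounds the sum of its $k$ smallest eigenvalues from below. Directly from (2),
$$\text{changing each }\partial H(z_s)\text{ by at most }\eta\text{ changes the stiffness by at most }\eta\sqrt{\bar k}. \tag{3}$$

**Lemma 1.** Every demonstration stays within $P\varepsilon$ of $z^\star$. The exact residuals of both systems are $\theta_0$-stiff along it.

### Computing a reference

Given a model of the expert chain, we run an extended Kalman filter in least-squares form. Put $\hat\zeta_0=(x_0,0)$. Let $\hat\zeta_t$ be the last block of the minimum-norm minimizer of
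$$\sum_{s<t}\|J\zeta_{s+1}-H(\hat\zeta_s)-\partial H(\hat\zeta_s)(\zeta_s-\hat\zeta_s)\|^2,\qquad\zeta_0=\hat\zeta_0 .$$
The *reference* is $\hat z_t=(\hat x_t,\hat u_t)=\hat\zeta_{2t+1}$. It depends only on the model and the task.

**Proposition 2.** There is a fixed $P_0\le P$ with the following property. Suppose that along some demonstration on $\xi$, the chain model has residuals at most $3\varepsilon$ and is $\theta_0/4$-stiff. Then $\max_t\|\hat z_t-z_t^\star\|\le P_0\varepsilon$.

We call a task *accurate* if this last inequality holds. A reference alone does not suffice on an unstable plant, so we now construct feedback.

### Synthesizing feedback

Linearize a plant model at the reference. Choose a *phase* $b\in\{0,\dots,W-1\}$. The *cuts* are $0$, $T$ and the times congruent to $b$ modulo $W$. Let $e(t)$ be the first cut after $t$. Define $K_tv$ as the $u_t$-component of the minimizer of
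$$\|y\|^2+\Lambda\|\mathbf Ry\|^2\quad\text{over all }y\text{ on }[t,e(t)]\text{ with }x_t=v. \tag{4}$$
This is a linear least-squares problem. The weight $\Lambda\le P$ is fixed in Appendix A.4. The controller is
$$u_t=\hat u_t+K_t(x_t-\hat x_t). \tag{5}$$

Let $\mathcal B_{t,e}\subset\mathcal V_{t,e}$ consist of the true linearized trajectories, those with $x_{s+1}=A_sx_s+B_su_s$. Put $\tau=1/(\Lambda\sqrt W)$. We call the model *faithful at time $s$* if
$$\|R_sy\|\le\tau\|y\|\qquad\text{for all }y\in\mathcal B_{0,s+1}.$$
This condition concerns only motions that the inputs can produce.

**Theorem 3.** The gains always satisfy $\|K_t\|\le P$. Suppose that the plant model is $\theta$-stiff along the reference and faithful at all times before a cut $h$. Then $(A_t+B_tK_t)_{t<h}$ has gain at most $P$.

If moreover $h=T$ and the task is accurate, then controller (5) satisfies
$$\max_t\|x_t-x_t^\star\|\le P(\varepsilon+\nu)\quad\text{for all disturbances with }\max_t\|w_t\|\le\nu\le1/P. \tag{6}$$

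The disturbances in (6) may be adversarial. They may also point in directions that the learner could never excite during practice.

### Finding the model's errors

An *exploring episode* draws a uniform phase and independent uniform signs $\sigma_t\in\{\pm1\}^m$. It applies (5) with $\sqrt\varepsilon\,\sigma_t$ added to the input. It records transitions until $z_t$ leaves $\mathcal Z$ or the episode ends.

**Theorem 4.** Fix an accurate task and a time $t<T$. Let $\rho$ be $\theta$-stiff along the reference and faithful before $t$. Let $\rho'$ be any plant model that is unfaithful at $t$. With probability at least $1/(11W)$, an exploring episode based on $\rho$ records a transition on which $\|\rho'\|>3\varepsilon$.

The random phase resolves the circularity described in the introduction. A model error at time $t$ could corrupt earlier gains and make the episode fail before the error is seen. With probability $1/W$ there is a cut at $t$, and then the earlier gains do not depend on that error.

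## 4 Algorithms and generalization bounds

Both algorithms first learn a model of the expert chain and freeze it. They then learn a plant model by practice. On a new task they deploy (5) with phase $0$.

### Kernel classes

The expert chain also has the form $F_0+\Theta\phi$, using the direct sum of the two feature spaces. For either system and a finite-rank operator $0\preceq\Omega\preceq I$, define
$$\rho_\Omega(z,z')=\Omega^{1/2}\big(z'-F_0(z),\ \phi(z)\big).$$
There are two kinds of *violation*, and each defines an operator $X$.

1. A transition has $\|\rho_\Omega\|>\varepsilon$. Put $X=-aa^*$, where $a=(z'-F_0(z),\phi(z))$.
2. A window of a demonstration has stiffness below $\theta_0/2$. Fix minimizers $y_i$ in (2). Let $X\succeq0$ represent the linear functional $\Omega\mapsto\sum_i\|\mathbf Ry_i\|^2$.

An *update* adds $\mu X/\|X\|_F$ to $\Omega$, where $\mu=\varepsilon^2/(10L^2)$, and clips the eigenvalues to $[0,1]$.

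Each of the two stages starts at $\Omega=0$ and runs for $n$ rounds. A round of the first stage checks a fresh demonstration for either kind of violation. A round of the second stage checks a fresh demonstration for the second kind, and an exploring episode based on the current model for the first kind. A round makes one update if it finds a violation. Each stage returns the model held at the start of a uniformly random round.

**Theorem 5 (kernel classes).** Let Assumptions 1 and 2 hold with kernel classes, and let $\varepsilon\le1/P$ and $\delta\in(0,1)$. Take
$$n=\Big\lceil\frac{P\,d}{\varepsilon^4\delta}\Big\rceil .$$
The algorithm uses $2n$ demonstrations and $n$ practice episodes. With probability at least $1-\delta$ over training and a fresh task, its controller satisfies (6). Training and deployment take time polynomial in $n$, $T$, $d$ and $P$.

No condition on the spectrum of the kernel is needed. The horizon enters only through the running time. If the expert is only marginally stable, so that $G$ is polynomial in $T$, all bounds remain polynomial.

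### General classes

Appendix B.2 gives a boosting procedure that takes $n$ demonstrations and a set of observed transitions. It makes $q\le P\log(2nTd)$ oracle calls. It returns an ensemble of $q$ maps that fits the transitions to within $\varepsilon$ and is $\theta_0/2$-stiff along the demonstrations.

For the expert chain, apply it to the demonstrations and their transitions. For the plant, proceed in rounds $h=0,\dots,2T$. Obtain $\rho_h$ from the same demonstrations and all practice transitions recorded so far. If $h<2T$, run $n'$ exploring episodes based on $\rho_h$. Deploy $\rho_{2T}$.

**Theorem 6 (general classes).** Let Assumptions 1 and 2 hold with general classes, and let $\varepsilon\le1/P$ and $\delta\in(0,1)$. With
$$\tilde O\Big(\frac{P\log N}{\delta}\Big)\text{ demonstrations}\quad\text{and}\quad\tilde O\Big(\frac{P\,T^2\log N}{\delta}\Big)\text{ practice episodes},$$
the controller satisfies (6) with probability at least $1-\delta$ over training and a fresh task. Training uses $\tilde O(PT)$ oracle calls and polynomial additional time. Deployment takes polynomial time and makes no oracle calls. Here $\tilde O$ hides factors logarithmic in $T,d,P,1/\delta$ and $\log N$.

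For Lipschitz parametric classes such as those of [1], $\log N$ is the number of parameters times a logarithmic factor.

## 5 The computational threshold

Say that the expert has *response* $\gamma$, a class $\mathcal K$ function, if the following holds for some $s_0>0$. On every task, perturbing the initial state and every closed-loop transition by at most $s\le s_0$ moves the trajectory by at most $\gamma(s)$. This is the analogue, for state disturbances, of the input-to-state gain in [1].

**Theorem 7.**

(a) If the expert has response $\gamma(s)=o(\sqrt s)$, then the gain bound of Assumption 1 holds with $G$ depending only on $\gamma,s_0,L,M$.

(b) There is a family of instances with a known plant, linear experts, and response $\gamma(s)=\sqrt{2s}$, for which $L,M,m$ are polynomial in the description length $\ell$ and the following holds. Unless $\mathsf{NP}=\mathsf{RP}$, for no $c>0$ is there a learner and controller, running in time $\mathrm{poly}(\ell,T,1/\nu)$, that achieves imitation gap $\mathrm{poly}(\ell)\,\nu^c$ with probability $1/2$ under disturbances of size $\nu\le1/\mathrm{poly}(\ell)$.

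The exponent $1/2$ is also where the first-order guarantee of TaSIL stops. On the instances in (b), one Jacobian of the expert reveals the whole policy. Expert derivatives therefore give a superpolynomial advantage at this threshold, unless $\mathsf{NP}=\mathsf{RP}$. For more stable experts, practice replaces them at polynomial cost.

## 6 Conclusion

Ordinary demonstrations and expert-free practice suffice for efficient imitation without compounding error. The result requires smooth realizable classes, small disturbances, and contexts known at the start of an episode. The polynomials are large, and practice episodes are not guaranteed to be safe. We do not know whether least squares can replace oracle (1), or whether an oracle-efficient algorithm can use a horizon-free number of practice episodes.

## Appendix A. Proofs for Section 3

### A.1 Two perturbation lemmas

The first lemma uses the classical Combes–Thomas weighting argument.

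**Lemma 8.** Let $\mathbf Rv=(Jv_s-H_{s-1}v_{s-1})_{s=1}^t$, where $v_0=0$ and $\|J\|\le1$. Suppose that $\|\mathbf Rv\|\ge\|v\|/g$ for all $v$, with $g\ge1$. If $v$ minimizes $\|\mathbf Rv-r\|$, then $\|v_t\|\le3g^{3/2}\max_s\|r_s\|$.

*Proof.* Put $\alpha=1/(2g)$, $\lambda=1+\alpha$ and $\beta=\alpha/\lambda$, so that $\alpha-\beta=\alpha\beta\le1/(4g^2)$. Let $S$ multiply block $s$ by $\lambda^{s-t}$. With $J$ acting blockwise,
$$S\mathbf RS^{-1}=\lambda(\mathbf R-\beta J),\qquad S^{-1}\mathbf RS=\lambda^{-1}(\mathbf R+\alpha J).$$
Put $y=Sv$ and $a=\|\mathbf Ry\|$, so that $\|Jy\|\le\|y\|\le ga$. The normal equation $\langle\mathbf Rv-r,\mathbf RS^2v\rangle=0$ becomes
$$\langle\mathbf Ry-\beta Jy,\ \mathbf Ry+\alpha Jy\rangle=\lambda^{-1}\langle Sr,\ \mathbf Ry+\alpha Jy\rangle .$$
The left side is at least $a^2-\alpha\beta(g+g^2)a^2\ge a^2/2$. The right side is at most $\frac32a\lambda^{-1}\|Sr\|$. Also
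$$\lambda^{-1}\|Sr\|\le(\lambda^2-1)^{-1/2}\max_s\|r_s\|\le\sqrt g\max_s\|r_s\|.$$
Hence $a\le3\sqrt g\max_s\|r_s\|$, and $\|v_t\|\le\|y\|\le ga$. ∎

In particular, for a linear system of gain $g$ started at zero, forcing bounded by $s$ produces states bounded by $3g^{3/2}s$.

**Lemma 9.** Suppose that $\|K_t\|\le P$ and that $(A_t+B_tK_t)_{t<h}$ has gain $g\le P$. Consider a plant trajectory from $x_0^\star$ with
$$u_t=u^\star_t+K_t(x_t-x^\star_t)+\Delta_t,\qquad\|\Delta_t\|\le s+\tfrac M2\|x_t-x_t^\star\|^2,\qquad\|w_t\|\le s,$$
where $s\le1/P$ is sufficiently small. Over these $h$ steps, each state and input deviates from the expert's by at most $Ps$. Each deviation is within $Ps^2$ of the response of the linearized closed loop to $(\Delta,w)$.

*Proof.* The deviation $v_t=x_t-x_t^\star$ satisfies
$$v_{t+1}=(A_t+B_tK_t)v_t+B_t\Delta_t+w_t+r_t,\qquad\|r_t\|\le\tfrac M2\|z_t-z^\star_t\|^2 .$$
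Suppose that $\|v_j\|\le12Lg^{3/2}s$ for $j\le t$. For these $j$ we get $\|\Delta_j\|\le2s$, $\|z_j-z_j^\star\|\le Ps$ and $\|r_j\|\le Ps^2\le s$. The forcing is then at most $4Ls$, so Lemma 8 gives the same bound on $v_{t+1}$. This proves the first claim by induction. The second follows by applying Lemma 8 to the forcing $r$ alone. ∎

### A.2 Proof of Lemma 1

Lemma 9 with $K=K^\star$ and $s=\varepsilon$ gives the first claim. By (3), it remains to show that both exact residuals have stiffness at least $1/(7L^2G)$ along $z^\star$.

For the plant, the kernel of $\mathbf R$ on $\mathcal V_{t,e}$ is $\mathcal B_{t,e}$, which has dimension $m(e-t)=k-1$. Given any $r$, choosing $u_s=K_s^\star x_s$ produces a solution of $\mathbf Ry=r$ with $\|y\|\le\Gamma\|r\|$. All the other singular values are therefore at least $1/\Gamma$, and so is the stiffness.

For the chain, let $\mathbf Ry=r$ with $y_0=0$, and let $a_t$ be the $x$-part of $y_{2t}$. Then
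$$y_{2t+1}=(a_t,K_t^\star a_t)+r_{2t},\qquad y_{2t+2}=([A_t\ B_t]y_{2t+1},0)+r_{2t+1}.$$
Thus $\|a_{t+1}-(A_t+B_tK_t^\star)a_t\|\le L\|r_{2t}\|+\|r_{2t+1}\|$. This gives $\|a\|\le2LG\|r\|$, and then $\|y\|\le(2+L)\|a\|+\|r\|\le7L^2G\|r\|$. ∎

### A.3 Proof of Proposition 2

Write the demonstration as a chain trajectory $(\zeta_s)$. Put $g=4/\theta_0$ and $D=34g^{3/2}\varepsilon$. Suppose that $\|\hat\zeta_s-\zeta_s\|\le D$ for $s<t$.

By (3), the operator $\mathbf R$ at the points $\hat\zeta_s$ is bounded below by $1/g-MD\ge1/(2g)$. In the least-squares problem defining $\hat\zeta_t$, each residual of the demonstration is at most $3\varepsilon+MD^2/2\le4\varepsilon$. Apply Lemma 8 to the difference between the minimizer and the demonstration. It gives
$$\|\hat\zeta_t-\zeta_t\|\le12(2g)^{3/2}\varepsilon\le D.$$
Induction and Lemma 1 complete the proof. ∎

### A.4 Proof of Theorem 3

Comparing the minimizer of (4) with $(v,0,\dots,0)$ gives $\|K_t\|\le2L\sqrt\Lambda$. In this proof $C$ denotes a polynomial in $G,L$ that does not depend on $\Lambda$. We require $\Lambda\ge2$ and $mW/\Lambda^2\le3\theta^2/4$.

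**Step 1: ideal gains.** Let $V_t(v)$ be the minimum of $\|y\|^2$ over true linearized trajectories on $[t,e(t)]$ with $x_t=v$. Let $K_t^\circ v$ be the first input of the minimizer. The feedback $K^\star$ shows that
$$\|v\|^2\le V_t(v)\le\Gamma^2\|v\|^2 .$$
Hence $\|K_t^\circ\|\le\Gamma$. Between consecutive cuts, dynamic programming shows that the optimal cost-to-go shrinks by a factor $1-\Gamma^{-2}$ at each step.

Let $\Phi(t,s)$ be the transition matrices of $A+BK^\circ$. Over an interval with no cut in its interior, $\|\Phi(t,s)\|\le\Gamma(1-\Gamma^{-2})^{(t-s)/2}$. This is at most $\Gamma e^{-\Gamma}\le1/2$ when $t-s=W$. The cuts split any interval into blocks of length $W$ and at most two shorter pieces. Therefore
$$\|\Phi(t,s)\|\le4\Gamma^2\,2^{-(t-s)/W}. \tag{7}$$
Summing over diagonals shows that $A+BK^\circ$ has gain at most $C$.

**Step 2: agreement on reachable states.** Put $E_t=K_t-K^\circ_t$. We claim that for $t<h$ and every $\bar y\in\mathcal B_{0,t}$ with final state $v$,
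$$\|E_tv\|\le C\Lambda^{-1/2}\|\bar y\|. \tag{8}$$

Let $e=e(t)\le h$, and let $y^\circ$ attain $V_t(v)$. Then $\|y^\circ\|\le\Gamma\|\bar y\|$, and $y^\circ\perp\mathcal B_{t,e}$ by optimality. The concatenation of $\bar y$ and $y^\circ$ lies in $\mathcal B_{0,e}$ and has norm at most $2\Gamma\|\bar y\|$. Every element of $\mathcal B_{t,e}$, preceded by zeros, also lies in $\mathcal B_{0,e}$. Since $\tau\sqrt W=1/\Lambda$, faithfulness gives
$$\|\mathbf Ry^\circ\|\le2\Gamma\|\bar y\|/\Lambda,\qquad\|\mathbf Ry'\|\le\|y'\|/\Lambda\quad\text{for }y'\in\mathcal B_{t,e}. \tag{9}$$

Let $y''\in\mathcal V_{t,e}$ be a unit vector orthogonal to $\mathcal B_{t,e}$. Together with an orthonormal basis of $\mathcal B_{t,e}$, it forms an admissible family in (2). So $\theta^2\le mW/\Lambda^2+\|\mathbf Ry''\|^2$. By homogeneity,
$$\|\mathbf Ry''\|\ge\tfrac\theta2\|y''\|\qquad\text{for all }y''\in\mathcal V_{t,e}\text{ with }y''\perp\mathcal B_{t,e}. \tag{10}$$

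Write the minimizer of (4) as $y=y^\circ+y'+y''$, with $y'$ and $y''$ in these two subspaces. Comparison with $y^\circ$ gives
$$\|y'\|^2+\|y''\|^2+\Lambda\|\mathbf Ry\|^2\le2\|y^\circ\|\|y''\|+\Lambda\|\mathbf Ry^\circ\|^2 .$$
We also have $\|\mathbf Ry\|^2\ge\frac13\|\mathbf Ry''\|^2-\|\mathbf Ry^\circ\|^2-\|\mathbf Ry'\|^2$. Using (9), (10) and $\Lambda\ge2$, we obtain
$$\tfrac12\|y-y^\circ\|^2\le2\|y^\circ\|\|y''\|-\frac{\Lambda\theta^2}{12}\|y''\|^2+2\Lambda\|\mathbf Ry^\circ\|^2\le\Big(\frac{12}{\theta^2}+8\Big)\frac{\Gamma^2\|\bar y\|^2}\Lambda .$$
Since $E_tv$ is a component of $y-y^\circ$, this proves (8).

**Step 3: small gain.** Drive the ideal closed loop from zero with additive inputs $\omega$. Let $\mathbf T$ map $\omega$ to $(E_tx_t)_{t<h}$. Its nonzero blocks are $E_t\Phi(t,s+1)B_s$ for $s<t$.

A unit impulse at time $s$ produces an element of $\mathcal B_{0,t}$ of norm at most $C$. So (8) bounds each block by $C\Lambda^{-1/2}$. On the other hand, (7) and $\|E_t\|\le C\sqrt\Lambda$ bound it by $C\Lambda^{1/2}2^{-(t-s)/W}$. The geometric mean of these bounds, with weights $3/4$ and $1/4$, is
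$$C\Lambda^{-1/4}2^{-(t-s)/(4W)}.$$
Summing over diagonals gives $\|\mathbf T\|\le C\Lambda^{-1/4}$. We now fix $\Lambda\le P$ so that the two earlier requirements hold and this bound is at most $1/2$.

Let $v$ solve the system $A+BK$ with arbitrary forcing $r$, including the initial block. Let $v^\circ$ solve the ideal system with the same forcing. Then $v-v^\circ$ is the ideal response to the inputs $\omega=Ev$. Thus $\omega=Ev^\circ+\mathbf T\omega$, and
$$\|\omega\|\le2\|Ev^\circ\|\le C\sqrt\Lambda\|r\|,\qquad\|v\|\le C\|r\|+C\|\omega\|\le P\|r\| .$$
This is the gain bound.

Finally, on an accurate task, (5) has the form in Lemma 9 with $\Delta_t=\hat u_t-u^\star_t-K_t(\hat x_t-x^\star_t)$ and $\|\Delta_t\|\le P\varepsilon$. That lemma gives (6). ∎

### A.5 Proof of Theorem 4

Condition on the phase being congruent to $t$, which has probability $1/W$. Then $t$ is a cut, and Theorem 3 bounds the gain of the first $t$ steps by $P$. Since $\|A_t+B_tK_t\|\le P$, the gain of the first $t+1$ steps is also at most $P$.

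Let $\Psi$ map additive inputs $\omega_0,\dots,\omega_t$ to the resulting linearized closed-loop trajectory. It is a bijection onto $\mathcal B_{0,t+1}$. Its inverse is given by $\omega_s=u_s-K_sx_s$ and has norm at most $P$. Unfaithfulness of $\rho'$ therefore implies $\|R'_t\Psi\|\ge\tau/P$.

Apply Lemma 9 with $s=P\sqrt\varepsilon$. Use Lemma 8 for the reference errors and the disturbances. Through step $t$, the episode stays in $\mathcal Z$, and each block of its deviation from $z^\star$ is within $P\varepsilon$ of the corresponding block of $\sqrt\varepsilon\,\Psi\sigma$. Taylor expansion at $z_t^\star$, together with $\|\hat z_t-z_t^\star\|\le P_0\varepsilon$, gives
$$\big\|\rho'(z_t,x_{t+1})-\rho'(z_t^\star,x^\star_{t+1})-\sqrt\varepsilon\,R_t'\Psi\sigma\big\|\le P\varepsilon .$$
Project onto a top left singular vector of $R_t'\Psi$. This gives
$$\|\rho'(z_t,x_{t+1})\|\ge|a+\sqrt\varepsilon\langle v,\sigma\rangle|-P\varepsilon,$$
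where $a$ and $v$ do not depend on $\sigma$, and $\|v\|\ge\tau/P$.

We have $\mathbb E\langle v,\sigma\rangle^2=\|v\|^2$ and $\mathbb E\langle v,\sigma\rangle^4\le3\|v\|^4$. By the Paley–Zygmund inequality, $|\langle v,\sigma\rangle|\ge\|v\|/2$ with probability at least $3/16$. By symmetry, this holds together with $a\langle v,\sigma\rangle\ge0$ with probability at least $3/32>1/11$. On that event the residual is at least $\sqrt\varepsilon\,\tau/P-P\varepsilon$, which exceeds $3\varepsilon$ for $\varepsilon\le 1/P$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 5

We first bound the number of updates by the perceptron argument. For either system, put
$$\Omega_\star=\tfrac12[I,\,-\Theta]^*[I,\,-\Theta].$$
Then $0\preceq\Omega_\star\preceq I$ and $\|\Omega_\star\|_F^2\le d+m$. The squared residual of $\rho_{\Omega_\star}$ is half the squared exact residual, and the same holds for their linearizations.

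For a violation of the first kind, $\langle\Omega_\star-\Omega,X\rangle\ge\varepsilon^2/2$ and $\|X\|_F\le(L+\varepsilon)^2+L^2\le5L^2$.

For the second kind, $X=\sum_{i,s}a_{is}a_{is}^*$, where $a_{is}$ is the derivative of $(z'-F_0(z),\phi(z))$ at step $s$ in the direction $y_i$. Hence $\|X\|_F\le\operatorname{tr}X\le9L^2\bar k$. Lemma 1 gives $\langle\Omega_\star-\Omega,X\rangle\ge\theta_0^2/2-\theta_0^2/4$.

In both cases $\langle\Omega_\star-\Omega,X/\|X\|_F\rangle\ge\mu$, because $\varepsilon\le1/P$. Clipping is the Frobenius projection onto a convex set containing $\Omega_\star$. Each update therefore reduces $\|\Omega-\Omega_\star\|_F^2$ by at least $\mu^2$. Each stage makes at most
$$U=100(d+m)L^4/\varepsilon^4$$
updates, so its randomly selected round makes an update with probability at most $U/n$.

We can now bound the three ways in which deployment can fail.

- The task is inaccurate with probability at most $U/n$, by the first stage and Proposition 2.
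- The task is accurate, but the plant model is not $\theta$-stiff along the reference, with probability at most $U/n$. Indeed, by Lemma 1 and (3), every demonstration on such a task has a violation of the second kind.
- The task is accurate and the model is stiff, but it is unfaithful at some time, with probability at most $11WU/n$. This follows from Theorem 4 with $\rho'=\rho$ and $t$ the first unfaithful time.

Outside these events, Theorem 3 gives (6). Their total probability is at most $(2+11W)U/n\le\delta$.

Each $\Omega$ is supported on the span of the state coordinates and of polynomially many vectors $\phi(z)$ and $\partial\phi(z)v$. Their inner products are values and derivatives of the kernel. Finding violations, updating, filtering and solving (4) are thus linear algebra in polynomial dimension. ∎

### B.2 The boosting procedure

We use matrix multiplicative weights [18], adapted to sums of eigenvalues in the spirit of [19].

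For a window $w$ of a demonstration and a class member $F$, let $Q_w^F=\mathbf R^*\mathbf R$ on $\mathcal V_w$, where $\mathbf R$ comes from the residual $z'-F(z)$. Then $0\preceq Q_w^F\preceq9L^2I$.

For a symmetric $Q$, let $Q^{[k]}$ act on the $k$-th exterior power by
$$Q^{[k]}(y_1\wedge\dots\wedge y_k)=\sum_iy_1\wedge\dots\wedge Qy_i\wedge\dots\wedge y_k.$$
This operator is linear in $Q$. Its eigenvalues are the sums of $k$ eigenvalues of $Q$ with distinct indices. In particular, the squared stiffness of $F$ on $w$ is $\lambda_{\min}((Q_w^F)^{[k_w]})$. Define
$$Y_F=\frac1{9L^2\bar k}\bigoplus_w(Q_w^F)^{[k_w]},\qquad\kappa=\frac{\theta_0^2}{9L^2\bar k}.$$
Then $0\preceq Y_F\preceq I$. By Lemma 1, the true map has $Y_F\succeq\kappa I$. The total dimension $D$ satisfies $\log D\le P\log(2nTd)$.

In step $j$, put $Z_j=\exp(-\sum_{l<j}Y_{F_l})$. Among the maps that fit the transitions, choose $F_j$ to maximize $\operatorname{tr}(Z_jY_F)$ to within a factor of two.

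This is an instance of (1) of polynomial size. To see this, let $(y_i,\lambda_i)$ be the eigenpairs of $\sum_{l<j}Q_w^{F_l}$, and put $\mu_i=\exp(-\lambda_i/(9L^2\bar k))$. Up to the common normalization, window $w$ contributes
$$\sum_i\mu_i\,e_{k_w-1}\big((\mu_{i'})_{i'\ne i}\big)\,\|\mathbf Ry_i\|^2 ,$$
where $e_{k}$ is the elementary symmetric polynomial. The weights are nonnegative and computable by dynamic programming. For the expert chain, the objective and constraints split into one call for the policy class and one for the dynamics class.

The true map is feasible, so $\operatorname{tr}(Z_jY_{F_j})\ge\frac\kappa2\operatorname{tr}Z_j$. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices, and the bound $e^{-Y}\preceq I-(1-e^{-1})Y$ for $0\preceq Y\preceq I$. Together they give $\operatorname{tr}Z_{j+1}\le(1-0.3\kappa)\operatorname{tr}Z_j$. After $q=\lceil20\kappa^{-1}\log (2D)\rceil$ steps,
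$$\lambda_{\min}\Big(\sum_{l\le q}Y_{F_l}\Big)\ge0.3\kappa q-\log D\ge\kappa q/4 .$$
The ensemble's form $\mathbf R^*\mathbf R$ is the average of the $Q_w^{F_l}$. The ensemble is therefore $\theta_0/2$-stiff. ∎

### B.3 Proof of Theorem 6

**Passing to the nets.** Suppose that two regular maps differ by at most $\varepsilon$ on the unit neighborhood of $\mathcal Z$. A central difference with step $\sqrt{\varepsilon/M}$ shows that their Jacobians differ by at most $2\sqrt{M\varepsilon}$ on $\mathcal Z$. Replacing the members of an ensemble by net elements thus changes residuals by at most $\varepsilon$. By (3), it changes stiffness by at most $\theta_0/8$. Let $q$ bound the ensemble sizes. There are at most $N^q$ net ensembles for each system.

**Demonstrations.** Put $\delta'=\delta/10$ and take $n\ge(q\log N+\log(1/\delta'))/\delta'$. A property that fails with probability above $\delta'$ holds on all $n$ demonstrations with probability at most $e^{-n\delta'}$.

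Apply this to every net ensemble. For the plant, the property is being $3\theta_0/8$-stiff. For the chain, we also require residuals at most $2\varepsilon$. Take a union bound and pass back from the nets. Except with probability $2\delta'$, both of the following hold.

1. On a fresh demonstration, the chain model satisfies the hypotheses of Proposition 2 with probability at least $1-\delta'$.
2. For every $h$, the model $\rho_h$ is $\theta_0/4$-stiff along a fresh demonstration with probability at least $1-\delta'$.

**Practice.** Fix a net ensemble. Let $p_j$ be the probability, given the history before round $j$, that an episode of round $j$ records a residual above $2\varepsilon$ for this ensemble. The process
$$\mathbf 1\{\text{no such residual in rounds before }h\}\cdot\exp\Big(n'\sum_{j<h}p_j\Big)$$
is a supermartingale, since $(1-p)^{n'}e^{n'p}\le1$. Put $\eta=\delta'/(22TW)$ and take $n'\ge(q\log N+\log(2T/\delta'))/\eta$. Apply Markov's inequality and a union bound over $h$ and the net ensembles. Since $\rho_h$ fits all earlier transitions, the following holds except with probability $\delta'$.

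3. For every $h\le2T$, the probabilities that a fresh exploring episode based on $\rho_j$ records $\|\rho_h\|>3\varepsilon$ sum, over $j<h$, to at most $\eta$.

**Progress on a fresh task.** Fix a training outcome satisfying 1–3. By 1, the task is inaccurate with probability at most $\delta'$. The events below are restricted to accurate tasks.

Call round $j$ *good* if $\rho_j$ is $\theta$-stiff along the reference. By 2, Lemma 1 and (3), each round fails to be good with probability at most $\delta'$. By Markov's inequality, fewer than $T$ of the rounds $0,\dots,2T-1$ are good with probability at most $2\delta'$.

Let $a_h$ be the first time at which $\rho_h$ is unfaithful, with $a_h=T$ if there is none. Suppose that $j<h$ is good and $a_h\le\min\{a_j,T-1\}$. Then Theorem 4 applies with $\rho=\rho_j$, $\rho'=\rho_h$ and $t=a_h$. By 3, the probability that such a pair $(j,h)$ exists is at most $2T\cdot11W\eta=\delta'$.

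If no such pair exists, then $a_h\ge\min\{a_j+1,T\}$ whenever $j<h$ is good. Hence $T$ good rounds force $a_{2T}=T$. If round $2T$ is also good, Theorem 3 gives (6).

The total failure probability is at most $3\delta'+5\delta'<\delta$. The choices of $q$, $n$ and $n'$ give the stated bounds. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 7(a)

The scaling argument follows an idea from shadowing theory [20]. The closed-loop map $x\mapsto f(x,\pi_\star(x))$ has an $M'$-Lipschitz Jacobian, with $M'=3ML^2$. Choose $s\le s_0$ with $4M'\gamma(s)^2\le s$. Let $D$ be the operator whose inverse defines the gain in Assumption 1, and write $\|v\|_\infty=\max_t\|v_t\|$.

Suppose that $\|v\|_\infty=2\gamma(s)$. Then $x^\star+v$ is a closed-loop trajectory with perturbations at most $\|Dv\|_\infty+s/2$. It moves by more than $\gamma(s)$, so $\|Dv\|_\infty>s/2$. By homogeneity,
$$\|D^{-1}\|_\infty\le g:=\max\{1,4\gamma(s)/s\}.$$

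Put $\beta=1/(2g)$. Then $\|(D-\beta I)^{-1}\|_\infty\le2g$. The $(t,j)$ block of this inverse is $(1-\beta)^{-1-(t-j)}\Phi(t,j)$, where $\Phi$ is the transition matrix of $A+BK^\star$. So $\|\Phi(t,j)\|\le2g(1-\beta)^{t-j}$. Summing over diagonals gives $G\le4g^2$. ∎

### C.2 Proof of Theorem 7(b)

Take a 3-CNF formula on $m$ variables. For a literal $l$ on variable $i$, let $l(y)$ be $y_i$ if it is positive and $1-y_i$ otherwise. Define
$$V(y)=\sum_iy_i^2(1-y_i)^2+\sum_{\text{clauses }C}\ \prod_{l\in C}(1-l(y))^2,\qquad\psi=(1-64V)_+^3 .$$
Then $\psi=1$ at satisfying assignments. If $\psi(y)>0$, then $y\in[-1,2]^m$ and rounding $y$ satisfies the formula, since a violated clause contributes at least $1/64$.

With $a(x)=x|x|/(1+x^2)$, define the scalar plant
$$f(x,u)=x-a(x)\,\psi(u/x),\qquad f(0,u)=0,\qquad x_0=0 .$$
For $x\ne0$ and $j\le2$, the derivatives of order $j$ of $\psi(u/x)$ are at most $\mathrm{poly}(\ell)/|x|^j$. Also $|a|\le\min\{x^2,1\}$, $|a'|\le\min\{2|x|,1\}$ and $|a''|\le2$. The product $a\psi$ therefore has Hessian at most $\mathrm{poly}(\ell)$ and gradient at most $\mathrm{poly}(\ell)\min\{|x|,1\}$. So $f$ is regular across $x=0$, with polynomial $L$ and $M$.

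If $y^\star$ is a satisfying assignment, take the expert $\pi_\star(x)=xy^\star$. Its closed loop $x\mapsto x-a(x)$ is odd and increasing. For $s\le1/2$ we have $a(\sqrt{2s})\ge s$, so the interval $|x|\le\sqrt{2s}$ is invariant under perturbations of size $s$. The expert thus has response $\sqrt{2s}$.

Noiseless demonstrations are identically zero. Practice can be simulated from the formula, with rounding errors treated as admissible disturbances. We can therefore run the learner without knowing an assignment.

Choose a polynomially large $T$ so that $\nu=1/T$ is admissible and the promised gap is below $1$. Deploy the controller with $w_t\equiv\nu$. If it never plays an input with $x_t\neq0$ and $\psi(u_t/x_t)>0$, then $x_t=t\nu$ and the gap is $1$. Hence, on a satisfiable formula, rounding some $u_t/x_t$ yields a satisfying assignment with probability at least $1/2$. Assignments can be checked, so 3-SAT would lie in $\mathsf{RP}$. ∎
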